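# One Policy for Many Populations: The Optimal Price of Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a policy class is well specified, every reweighting of the population has the same optimal policy. Retargeting exploits this by learning on a convenient population, but its regret guarantee concerns that population alone. We determine how far one learned policy can match the guarantees of many populations. For a policy class of VC dimension $d$ and weights in a $K$-dimensional linear space, the optimal multiplicative loss is of order $(1+\min(K,N)/d)^{1/4}$, where $N$ is the overlap-adjusted sample size. The upper bound has no logarithmic factors and needs neither uniform overlap nor bounded weights. The matching lower bound applies to all learners. For weights that are monotone in overlap, the optimal loss is $(1+\log n/d)^{1/4}$. For unrestricted weights it is $(N/d)^{1/4}$, which the retargeting weights of Kallus (2021a) attain. For restricted families, every outcome-independent retargeting can be polynomially suboptimal.

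*Keywords:* individualized treatment regimes, overlap, covariate shift, minimax regret.

## 1 Introduction

A treatment policy learned from one dataset is often deployed in many places. A rule fit to the records of a hospital network may be used at one hospital, in one region, or only on patients about whom doctors disagree. The analyst rarely knows in advance which of these populations will matter.

Kallus (2021a) observed that if the policy class contains an unconstrained optimal policy, all these populations agree on what should be learned. He proposed learning on the population whose objective is easiest to estimate. For each weight $w$, his analysis gives a policy with small regret on the $w$-weighted population. He suggested that the benefit carries over to other populations and left its general characterization open (his Section 5.3).

In this paper we ask whether a single policy can have, on each population in a family, the guarantee available by targeting that population directly. We call the unavoidable multiplicative loss the *price* of the family, and we find its order.

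| Family of weights | Optimal price | Attained by |
|---|---|---|
| In a $K$-dimensional linear space | $(1+\min(K,N)/d)^{1/4}$ | The tournament of Section 2 |
| Monotone in overlap | $(1+\log n/d)^{1/4}$ | The tournament of Section 2 |
| All weights | $(N/d)^{1/4}$ | Kallus's retargeting |

The upper bounds hold for every covariate distribution and every known positive propensity score. The lower bounds hold on explicit two-action designs with $N\ge d$.

Thus $d$ dimensions of uncertainty about the target cost only a constant factor. Ordinary retargeting cannot achieve this. In an example with $K=d=n^{1/3}$, the optimal price is bounded, while every outcome-independent choice of weights pays at least a constant times $n^{1/6}$.

### 1.1 Problem set up

We observe $n$ independent copies of covariates $X\in\mathcal X$, an action $A\in\mathcal A$ with $|\mathcal A|=m\ge2$, and a reward $Y=Y(A)\in[-1,1]$. The data are unconfounded, so the mean potential outcome is $\mu(a\mid x)=\mathbb E[Y\mid A=a,X=x]$. The propensity score $\phi(a\mid x)>0$ is known. A *design* consists of $\phi$ and the law of $X$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $m$.

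The class $\Pi_0$ consists of deterministic policies $\pi:\mathcal X\to\mathcal A$, and is countable for measurability. For each $a$, the sets $\{x:\pi(x)=a\}$ form a class of VC dimension at most $d\ge1$. Let
$$r_\pi(x)=\max_a\mu(a\mid x)-\mu(\pi(x)\mid x)\in[0,2].$$
We assume throughout that $\Pi_0$ is *well specified*: $r_{\pi^*}(X)=0$ almost surely for some $\pi^*\in\Pi_0$.

For a weight function $w\ge0$, define
$$\operatorname{Reg}(\pi;w)=\mathbb E[w(X)r_\pi(X)],\qquad v(x)=\sum_a\frac1{\phi(a\mid x)},\qquad \Omega(w)=\mathbb E[w^2(X)v(X)].$$
We consider only weights with $\Omega(w)<\infty$. Put $w_0=1/v$ and $N=n\,\mathbb E[w_0(X)]$. For two actions, $\Omega(w)$ is four times Kallus's optimally centered efficiency objective at unit noise variance, and $w_0$ is proportional to his homoskedastic retargeting weight.

The $w$-retargeted learner $\hat\pi^w$ maximizes $\sum_i w(X_i)\mathbf 1\{A_i=\pi(X_i)\}Y_i/\phi(A_i\mid X_i)$ over $\Pi_0$. It satisfies the following analogue of Kallus's regret bound:
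$$\mathbb E\operatorname{Reg}(\hat\pi^w;w)\lesssim\sqrt{d\,\Omega(w)/n}.\tag{1}$$

The price $\Lambda(\hat\pi;\mathcal W)$ of a learner on a family of weights $\mathcal W$ is the smallest $\Lambda$ such that
$$\mathbb E\operatorname{Reg}(\hat\pi;w)\le\Lambda\sqrt{d\,\Omega(w)/n}$$
for every $w\in\mathcal W$ and every well-specified reward distribution. Rescaling weights does not change the price.

Let $\Lambda^*(\mathcal W)$ be the infimum of the price over all learners. These may know the design, randomize, and return stochastic policies outside $\Pi_0$.

### 1.2 Related Literature

**Policy learning and retargeting.** Bounds like (1) are due to Kitagawa and Tetenov (2018), Athey and Wager (2021), and Zhou et al. (2023). The weight $w_0$ goes back to Crump et al. (2009). Li et al. (2021) showed that retargeting can harm regret on the original population, and that its optimality depends on how weights are normalized. They proposed weights based on estimated curvature and effect size. Kallus (2021b) replied that no available method adapted across settings. Our weights also use estimated effect sizes, but they need not be estimated consistently.

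**Learning for many populations.** The closest work is the scaled minimax regret optimization of Agarwal and Zhang (2022). For a finite family of bounded weights, it gives each population a bound at its own scale, with $\log|\mathcal W|$ added to the complexity of the class. After discretizing a $K$-dimensional family, the complexity in such a bound is at least of order $d+K$.

In agnostic multi-group learning, Okoroafor (2026) shows that the sum of the hypothesis and group dimensions is the right complexity, up to logarithms. We show that under well specification, $d+K$ can be replaced by $d+\sqrt{dK}$ while keeping each population's own scale, and that this is sharp.

Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) prove limits on adapting to sources of unknown relevance for a given target. Our lower bound borrows the idea of hiding informative sources among uninformative ones.

**Techniques.** We use rejection sampling as in Zadrozny et al. (2003) and a penalized antisymmetric tournament as in Baraud et al. (2017). Our chaining and decoupling arguments follow ideas of Krahmer et al. (2014) and Mendelson (2016). Fourth-root thresholds are familiar from testing over cones (Wei et al., 2019) and high-dimensional clustering (Ndaoud, 2022).

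## 2 Retargeting to Many Populations at Once

We first reduce the data to a randomized trial. We then compare each pair of policies on a population chosen for that pair. All proofs are in the appendix.

### 2.1 Thinning to the Overlap Population

Keep unit $i$ independently with probability $1/(\phi(A_i\mid X_i)v(X_i))$, and let $I$ be the set of kept units. Since $\mathbb P(\text{keep},A=a\mid X)=1/v(X)$, kept units have uniformly random actions. Given $\mathcal F=\sigma(X_{1:n},I)$, the scores
$$y_i(a)=mY_i\mathbf 1\{A_i=a\}$$
are therefore independent across $i\in I$, bounded by $m$, and have means $\mu(a\mid X_i)$.

Define vectors in $\mathbb R^I$ by
$$y^\pi_i=y_i(\pi(X_i)),\qquad r^\pi_i=r_\pi(X_i),\qquad u^w_i=w(X_i)v(X_i).$$
Products and absolute values of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Then
$$\mathbb E\langle u^w,r^\pi\rangle=nm\operatorname{Reg}(\pi;w),\qquad \mathbb E\|u^w\|^2=nm\,\Omega(w).\tag{2}$$

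### 2.2 A Tournament with Learned Weights

Fix an $\mathcal F$-measurable subspace $L\subseteq\mathbb R^I$ of dimension $k$. The main example is the span of $\{u^w:w\in\mathcal W\}$. Let $H$ be the orthogonal projection onto $L$, let $h_i=H_{ii}$, and let $\Delta=d+\sqrt{dk}$. If $k=0$, return any policy. Our aim is to make $\|Hr^{\hat\pi}\|$ small, since it is the largest value of $\langle u,r^{\hat\pi}\rangle$ over unit vectors $u\in L$.

Draw independent uniform signs $\eta_i$, and write $z_\pm=(1\pm\eta)z$ for any vector $z$. This splits the kept units into two folds. Compare policies by
$$T(\pi',\pi)=\langle|Hz_-|,z_+\rangle+2\langle h,z\rangle,\qquad z=y^{\pi'}-y^\pi.\tag{3}$$
One fold estimates where the two policies differ in value. The other fold compares them on the population with weight $|Hz_-|$. The last term restores the diagonal lost by splitting.

Informally, $T(\pi^*,\pi)$ has signal at least $\|Hr^\pi\|^2$, even if the learned weight is mostly noise. This is because $r^\pi\ge0$, so taking absolute values can only help. The noise in the weight has norm about $\sqrt k$, and uniformity over policies multiplies this by $\sqrt d$.

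To avoid logarithmic factors we add a penalty. Let $\mathcal E$ be the family of disagreement sets $\{i\in I:\pi(X_i)\ne\pi'(X_i)\}$ with $\pi,\pi'\in\Pi_0$. For $E\subseteq I$, put
$$\ell(E)=\frac1k\sum_{i\in E}h_i,\qquad\lambda(E)=\sqrt d+\sqrt k\,\ell(E)^{1/16}.$$
Note that $\ell$ is a probability measure. The evidence that $\pi$ can be improved on some disagreement set is
$$\hat\gamma(\pi)=\max_{\pi'\in\Pi_0,\ E\in\mathcal E}\ \sup_{u\in L,\ \|u\|\le1}\frac{\langle|u|\mathbf 1_E,\,y^{\pi'}-y^\pi\rangle}{\lambda(E)}\ \ge0.$$
Our learner is
$$\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi_0}\max_{\pi'\in\Pi_0}F(\pi',\pi),\qquad F(\pi',\pi)=T(\pi',\pi)+\Delta\hat\gamma(\pi)^4-\Delta\hat\gamma(\pi')^4.\tag{4}$$
The optima exist because policies have finitely many restrictions to the sample. The learner does not use the law of $X$.

**Theorem 2.1.** *The learner (4) satisfies* $\mathbb E\big[\|Hr^{\hat\pi}\|^2\mid\mathcal F\big]\lesssim d+\sqrt{dk}$.

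This controls sample regret simultaneously for all weights in $L$. To pass to populations, say that $L$ *covers* $w$ if almost surely some $\bar u\in L$ has $\bar u\ge u^w$ and $\|\bar u\|^2\le2\|u^w\|^2$.

**Theorem 2.2.** *If $L$ covers every $w\in\mathcal W$, then the learner (4) satisfies*
$$\Lambda(\hat\pi;\mathcal W)\lesssim(1+\mathbb E[k]/d)^{1/4}.$$
*In particular, if $\mathcal W$ lies in a $K$-dimensional linear space of functions, then $L=\operatorname{span}\{u^w:w\in\mathcal W\}$ gives*
$$\Lambda(\hat\pi;\mathcal W)\lesssim(1+\min(K,N)/d)^{1/4}.$$

This applies, for example, to all mixtures of $K$ possibly overlapping populations.

## 3 The Limits of Retargeting

The lower bounds in this section use $\mathcal A=\{-,+\}$, so that $w_0(x)=\phi(+\mid x)\phi(-\mid x)$.

### 3.1 The Finite-Dimensional Case

Call a design *stratified* if $\mathcal X$ has a partition into sites $\mathcal S_1,\dots,\mathcal S_K$ and a partition into blocks $\mathcal B_1,\dots,\mathcal B_d$ such that:

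* (a) $n\,\mathbb E[w_0\mathbf 1_{\mathcal S_s\cap\mathcal B_j}]=N_s/d$ for all $s,j$, for some numbers $N_s>0$;
* (b) for every $\sigma\in\{-,+\}^d$, some policy in $\Pi_0$ equals $\sigma_j$ almost surely on each $\mathcal B_j$.

Every class of VC dimension $d$ gives such designs. Take the uniform law on $d$ shattered points, append an independent site label that policies ignore, and let $\phi$ depend only on the site. Define
$$\mathcal W_{\rm site}=\Big\{w_0\sum_s\beta_s\mathbf 1_{\mathcal S_s}:\beta\ge0\Big\},\qquad K_{\rm eff}=\sum_s\min(1,N_s).$$
When $\phi$ depends only on the site, $\mathcal W_{\rm site}$ consists of all reweightings of the sites.

**Theorem 3.1.** *In every stratified design with $N\ge d$,*
$$\Lambda^*(\mathcal W_{\rm site})\asymp(1+K_{\rm eff}/d)^{1/4}.$$

Site sizes and propensities are arbitrary here. Equal $N_s$ gives $K_{\rm eff}=\min(K,N)$, so Theorem 2.2 is sharp.

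We next show that choosing better weights in advance does not attain this price. The *balanced trial* has $X$ uniform on $\{1,\dots,K\}\times\{1,\dots,d\}$, has $\phi=1/2$, and takes $\Pi_0$ to be the $2^d$ block policies. A *weighted maximizer* maximizes $\sum_i\omega_i\mathbf 1\{A_i=\pi(X_i)\}Y_i$ over $\Pi_0$, breaking ties uniformly. The weights $\omega_i\ge0$ may be any functions of $(X_{1:n},A_{1:n})$.

**Theorem 3.2.** *In the balanced trial with $n\ge4d$, the smallest price of a weighted maximizer on $\mathcal W_{\rm site}$ is of order* $\min\{\sqrt K,(n/d)^{1/4}\}$.

Taking $K=d=n^{1/3}$ gives the gap stated in the introduction. Doubly robust scores do not remove it. On the instances in the proof, the doubly robust objective with the true $\mu$ has the same maximizers as the inverse propensity objective.

### 3.2 The Monotone Case

Let $\mathcal W_\downarrow$ consist of all $f(v(x))$ with $f\ge0$ nonincreasing. This infinite-dimensional family includes the original population and $w_0$. For two actions it also includes symmetric propensity trimming at every threshold, and Kallus's homoskedastic bias-regularized weights at every level of padding.

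**Theorem 3.3.** *There is a choice of $L$ for which, in every design and for any $m$, the learner (4) satisfies*
$$\Lambda(\hat\pi;\mathcal W_\downarrow)\lesssim(1+\log n/d)^{1/4}.$$
*For all $n\ge4d$, some stratified design has $\Lambda^*(\mathcal W_\downarrow)\gtrsim(1+\log n/d)^{1/4}$.*

So one learner can attain all these guarantees within a constant factor, in every design, exactly when $d\gtrsim\log n$.

### 3.3 The Unrestricted Case

Let $\mathcal W_{\rm all}$ contain every weight.

**Theorem 3.4.** *In every design and for any $m$, $\Lambda(\hat\pi^{w_0};\mathcal W_{\rm all})\lesssim(N/d)^{1/4}$. In every stratified design with atomless $X$ and $N\ge d$, $\Lambda^*(\mathcal W_{\rm all})\gtrsim(N/d)^{1/4}$.*

When nothing is known about the target, Kallus's weights are thus rate optimal among all learners. This optimality involves no choice of normalization.

## 4 Discussion

### 4.1 Regret on the Original Population

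Suppose that for each $w\in\mathcal W$, a concave nondecreasing function $\psi_w$ satisfies $\operatorname{Reg}(\pi;\mathbf 1)\le\psi_w(\operatorname{Reg}(\pi;w))$ on $\Pi_0$. The curvature ratios of Li et al. (2021) are local versions of such functions. For a $K$-dimensional family, Theorem 2.2 and Jensen's inequality give
$$\mathbb E\operatorname{Reg}(\hat\pi;\mathbf 1)\le\inf_{w\in\mathcal W}\psi_w\Big(C(1+K/d)^{1/4}\sqrt{d\,\Omega(w)/n}\Big),$$
with $C$ depending only on $m$. Up to the price, the learner obtains the best bound that (1) would give an analyst who knew every $\psi_w$. This compares guarantees. On a particular instance, a retargeted learner may do better than (1).

### 4.2 Limitations

We assume known propensities and exact well specification, and we do not optimize the dependence on $m$. The learner (4) settles what is statistically attainable, but we do not know how to compute it efficiently.

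## 5 Conclusion

Under well specification, one policy can serve a $K$-dimensional family of populations with complexity $d+\sqrt{d\min(K,N)}$, and in general no learner can do better. Retargeting to the overlap population is rate optimal when the target is arbitrary. When the target is known to lie in a smaller family, learning a weight for each comparison can improve polynomially on every fixed retargeting.

## Appendix A. Maximal Inequalities

In this section we condition on $\mathcal F$ and assume $k\ge1$. A *noise vector* $\zeta\in\mathbb R^I$ has independent centered coordinates with $|\zeta_i|\lesssim1$. Let $g$ be a standard Gaussian vector and $\varepsilon$ a vector of independent uniform signs. For finite $U\subset\mathbb R^I$, put
$$\operatorname{rad}(U)=\max_{u\in U}\|u\|,\qquad G(U)=\mathbb E_g\max_{u\in U}|\langle u,g\rangle|,\qquad\Psi(U)=\sqrt d\operatorname{rad}(U)+G(U).$$
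The functional $\Psi$ is subadditive under Minkowski sums, and does not increase when elements are multiplied by scalars in $[0,1]$. Since $u\mapsto|u|$ is a contraction, the Sudakov–Fernique inequality gives $\Psi(\{|u|:u\in U\})\le2\Psi(U)$.

Let $\mathcal D$ consist of the sets $E\cap\{i:\pi(X_i)=a\}$ with $E\in\mathcal E\cup\{I\}$, $\pi\in\Pi_0$ and $a\in\mathcal A$. We use four standard tools.

**Entropy.** For any probability measure $Q$ and $\epsilon\in(0,1]$, a class of sets of VC dimension at most $d$ has an $\epsilon$-net for $Q(D\triangle D')$ of log-size $\lesssim d\log(2/\epsilon)$ (Vershynin, 2018, Theorem 8.3.18). Taking products of nets gives the same bound for every subfamily of $\mathcal D$, and for every subset of $\Pi_0$ under $Q(\pi\ne\pi')$.

For $\mathcal D'\subseteq\mathcal D$ and $\delta=\max_{D\in\mathcal D'}\|u\mathbf 1_D\|$, Dudley's inequality (ibid., Theorem 8.1.6) with $Q_i\propto u_i^2$ then gives
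$$\Big\|\max_{D\in\mathcal D'}|\langle u,\zeta\mathbf 1_D\rangle|\Big\|_{L^2}\lesssim\int_0^\delta\sqrt{d\log(2\|u\|^2/t^2)}\,dt\lesssim\sqrt{d\,\delta\|u\|}.\tag{5}$$

**Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). There are sets $U_j\subseteq U$, eventually equal to $U$, with $|U_j|\le2^{2^j}$ and $\max_{u\in U}\sum_{j\ge0}2^{j/2}\operatorname{dist}(u,U_j)\lesssim G(U)$.

**Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For bounded $V\subset\mathbb R^I$, $p\ge1$, and 1-Lipschitz maps $f_i$ vanishing at zero,
$$\Big\|\sup_{t\in V}\big|\textstyle\sum_i\varepsilon_if_i(t_i)\big|\Big\|_{L^p}\le2\Big\|\sup_{t\in V}|\langle\varepsilon,t\rangle|\Big\|_{L^p}.$$

**Decoupling.** For a finite family of matrices $M$ and an independent copy $\zeta'$ of $\zeta$,
$$\Big\|\max_M\Big|\sum_{i\ne j}M_{ij}\zeta_i\zeta_j\Big|\Big\|_{L^2}\le4\Big\|\max_M\Big|\sum_{i,j}M_{ij}\zeta_i\zeta_j'\Big|\Big\|_{L^2}.\tag{6}$$
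To see this, write the left sum as $4\mathbb E_P\sum_{i\in P,j\notin P}M_{ij}\zeta_i\zeta_j$ for a uniformly random $P\subseteq I$. For fixed $P$, replacing $\zeta_j$ by $\zeta'_j$ for $j\notin P$ preserves the joint law. The result is the conditional expectation of the right sum given $(\zeta_P,\zeta'_{I\setminus P})$. Two applications of Jensen's inequality give (6).

**Lemma A.1.** *For finite $U$,* $\big\|\max_{u\in U,D\in\mathcal D}|\langle u,\zeta\mathbf 1_D\rangle|\big\|_{L^2}\lesssim\Psi(U)$.

*Proof.* The map $Z(u)=\max_D|\langle u,\zeta\mathbf 1_D\rangle|$ is a seminorm. By (5) and the bounded differences inequality, $Z(u)\lesssim(\sqrt d+\sqrt x)\|u\|$ with probability at least $1-e^{-x}$.

Choose $j_0$ with $d\le2^{j_0}<2d$, and let $t\ge1$. For each $j\ge j_0$, apply this bound with $x=4t2^j$ to the at most $2^{3\cdot2^j}$ vectors in $U_{j+1}-U_j$. Apply it also to $U_{j_0}$ with $x=4t2^{j_0}$. The total failure probability is $\lesssim e^{-t}$.

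Let $u^{(j)}$ be a nearest point to $u$ in $U_j$. Outside the failure event, every $u\in U$ satisfies
$$Z(u)\le Z(u^{(j_0)})+\sum_{j\ge j_0}Z(u^{(j+1)}-u^{(j)})\lesssim\sqrt t\,\Psi(U).$$
Integrating the tail completes the proof. ∎

**Lemma A.2.** *For $\epsilon\in(0,1]$, let $V_\epsilon(\zeta)=\{H(\zeta\mathbf 1_D):D\in\mathcal D,\ \ell(D)\le\epsilon\}$. Then*
$$\|G(V_\epsilon(\zeta))\|_{L^2}\lesssim\epsilon^{1/8}\sqrt{dk},\qquad\|\operatorname{rad}(V_\epsilon(\zeta))\|_{L^4}\lesssim\sqrt d+\epsilon^{1/8}\sqrt k.$$

*Proof.* Let $u=Hg$, so that $u_i\sim\mathcal N(0,h_i)$ and $\mathbb E\|u\|^2=k$. Let $\delta=\max_{\ell(D)\le\epsilon}\|u\mathbf 1_D\|$. By Cauchy–Schwarz,
$$\delta^2\le\sqrt{\epsilon k}\,\Big(\sum_{i:h_i>0}u_i^4/h_i\Big)^{1/2},$$
so $\mathbb E\delta^2\le\sqrt{3\epsilon}\,k$. Since $\langle H(\zeta\mathbf 1_D),g\rangle=\langle u,\zeta\mathbf 1_D\rangle$, Jensen's inequality and (5) give
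$$\mathbb E\,G(V_\epsilon(\zeta))^2\lesssim d\,\mathbb E[\delta\|u\|]\lesssim dk\,\epsilon^{1/4}.$$

For the second bound, let $R=\|\operatorname{rad}(V_\epsilon(\zeta))\|_{L^4}$. We have $\|H(\zeta\mathbf 1_D)\|^2=\sum_{i,j\in D}H_{ij}\zeta_i\zeta_j$, and the diagonal part is $\lesssim\epsilon k$. By (6), the maximal off-diagonal part is bounded in $L^2$ by four times the $L^2$ norm of $\max_{\ell(D)\le\epsilon}|\langle H(\zeta'\mathbf 1_D),\zeta\mathbf 1_D\rangle|$. Lemma A.1, applied given $\zeta'$, yields
$$R^2\lesssim\epsilon k+\sqrt d\,R+\epsilon^{1/8}\sqrt{dk}.$$
Hence $R^2\lesssim d+\epsilon^{1/4}k$. ∎

A *noise array* is a family $\zeta^\pi=\sum_a\zeta(a)\mathbf 1_{\{i:\pi(X_i)=a\}}$ in which each $\zeta(a)$ is a noise vector. The vectors for different actions may be dependent. Summing the two lemmas over actions, with $\epsilon=1$, gives
$$\Big\|\max_{u\in U,\,\pi}|\langle u,\zeta^\pi\rangle|\Big\|_{L^2}\lesssim\Psi(U),\qquad\big\|\Psi(\{H\zeta^\pi:\pi\in\Pi_0\})\big\|_{L^2}\lesssim\Delta.\tag{7}$$

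The next two lemmas concern the penalty. Let $\xi^\pi=y^\pi-\mathbb E[y^\pi\mid\mathcal F]$, which is a noise array, and define
$$\gamma(\pi)=\max_{E\in\mathcal E}\frac{\|H(r^\pi\mathbf 1_E)\|}{\lambda(E)},\qquad\gamma_0=2\max_{\pi\in\Pi_0,\,E\in\mathcal E}\ \sup_{u\in L,\|u\|\le1}\frac{|\langle|u|\mathbf 1_E,\xi^\pi\rangle|}{\lambda(E)}.$$
Put $\epsilon_j=2^{-16j}$, and let $J$ be the least $j\ge0$ with $2^{-j}\sqrt k\le\sqrt d$.

**Lemma A.3.** *We have $\hat\gamma(\pi^*)\le\gamma_0$, $\ \gamma(\pi)\le\hat\gamma(\pi)+\gamma_0$ for all $\pi$, and $\|\gamma_0\|_{L^4}\lesssim1$.*

*Proof.* The mean of $y^{\pi'}-y^{\pi^*}$ is $-r^{\pi'}\le0$, which gives the first claim. For the second, use
$$\|H(r^\pi\mathbf 1_E)\|\le\sup_{u\in L,\|u\|\le1}\langle|u|\mathbf 1_E,r^\pi\rangle$$
and take $\pi'=\pi^*$ in the definition of $\hat\gamma(\pi)$.

For the third claim, split $\xi^\pi$ by action. Since $\lambda$ is monotone under inclusion, it suffices to bound $\sup_{D,u}|\langle|u|\mathbf 1_D,\zeta\rangle|/\lambda(D)$ for a noise vector $\zeta$. Here $D$ ranges over $\mathcal D$ and $u$ over the unit ball of $L$. Symmetrization, contraction with the maps $t\mapsto\zeta_i|t|$, and Lemma A.2 give
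$$\Big\|\sup_{\ell(D)\le\epsilon_j,\,u}|\langle|u\mathbf 1_D|,\zeta\rangle|\Big\|_{L^4}\lesssim\|\operatorname{rad}(V_{\epsilon_j}(\varepsilon))\|_{L^4}\lesssim\sqrt d+4^{-j}\sqrt k.$$
If $\epsilon_{j+1}<\ell(D)\le\epsilon_j$ with $j<J$, use $\lambda(D)\ge2^{-j-1}\sqrt k$. If $\ell(D)\le\epsilon_J$, use $\lambda(D)\ge\sqrt d$. Summing over these cases gives
$$\|\gamma_0\|_{L^4}\lesssim1+\sum_{j<J}\big(2^j\sqrt{d/k}+2^{-j}\big)\lesssim1.\qquad∎$$

**Lemma A.4.** *Let $c_\pi=(1+\gamma(\pi))^{-2}$ and $U^*=\{c_\pi Hr^\pi:\pi\in\Pi_0\}$. Then $\Psi(U^*)\lesssim\Delta$.*

*Proof.* The vector $r^\pi$ is supported on the disagreement set of $\pi$ and $\pi^*$. So $\|Hr^\pi\|\le\gamma(\pi)(\sqrt d+\sqrt k)$, and $\operatorname{rad}(U^*)\le\sqrt d+\sqrt k$.

For $t\ge1$, let $\Pi^{(t)}=\{\pi:\gamma(\pi)\le t\}$, which contains $\pi^*$. If $\pi,\pi'\in\Pi^{(t)}$ have disagreement set $E$, then $r^\pi-r^{\pi'}=r^\pi\mathbf 1_E-r^{\pi'}\mathbf 1_E$. Therefore
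$$\|H(r^\pi-r^{\pi'})\|\le2t\lambda(E).\tag{8}$$
For $1\le j\le J$, take an $\epsilon_j$-net of $\Pi^{(t)}$ under $\ell(\pi\ne\pi')$, of log-size $\lesssim jd$. Let $\pi_j$ be a nearest net point to $\pi$, and let $\pi_0=\pi^*$. By (8) and the definition of $J$,
$$\|H(r^{\pi_j}-r^{\pi_{j-1}})\|\lesssim t2^{-j}\sqrt k,\qquad\|H(r^\pi-r^{\pi_J})\|\le4t\sqrt d.$$
Use the Gaussian maximal inequality for each link and Cauchy–Schwarz for the remainder:
$$G(\{Hr^\pi:\pi\in\Pi^{(t)}\})\lesssim\sum_{j=1}^Jt2^{-j}\sqrt{kjd}+t\sqrt d\,\mathbb E\|Hg\|\lesssim t\sqrt{dk}.$$
Grouping policies by $2^{l-1}\le1+\gamma(\pi)<2^l$ gives $G(U^*)\lesssim\sum_{l\ge1}4^{-l}2^l\sqrt{dk}\lesssim\sqrt{dk}$. ∎

## Appendix B. Omitted Proofs

**Proof of (1).** The regret is at most twice the uniform deviation of the averaged objective from its mean. By symmetrization and the argument for (5), applied to each action, the expectation of this deviation is
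$$\lesssim\frac{\sqrt d}{n}\,\mathbb E\Big(\sum_i\frac{w^2(X_i)}{\phi^2(A_i\mid X_i)}\Big)^{1/2}\le\sqrt{d\,\Omega(w)/n}.\qquad∎$$

**Proof of Theorem 2.1.** Condition on $\mathcal F$. Write $z^\pi=y^{\pi^*}-y^\pi=r^\pi+e^\pi$, where $e^\pi=\xi^{\pi^*}-\xi^\pi$. The families $e^\pi$, $\eta r^\pi$ and $z^\pi_--r^\pi$ are all noise arrays.

Since $r_+^\pi\ge0$,
$$\langle|Hz^\pi_-|,r^\pi_+\rangle\ge\langle Hz^\pi_-,r^\pi_+\rangle=\|Hr^\pi\|^2-\|H(\eta r^\pi)\|^2+\langle Hr^\pi_+,e^\pi_-\rangle.$$
Put $Q_\pi=\sum_{i\ne j}H_{ij}r_i^\pi r_j^\pi\eta_i\eta_j$. Since $0\le r^\pi\le2$, we have $\|H(\eta r^\pi)\|^2\le2\langle h,r^\pi\rangle+Q_\pi$. Substituting in (3) gives
$$T(\pi^*,\pi)\ge\|Hr^\pi\|^2-Z(1+\gamma(\pi))^2,\tag{9}$$
where
$$Z=\max_\pi c_\pi\Big\{2|\langle h,e^\pi\rangle|+|Q_\pi|+|\langle Hr_+^\pi,e_-^\pi\rangle|+\big|\langle|Hz_-^\pi|,e_+^\pi\rangle\big|\Big\}.$$
We show that each of the four terms contributes $\lesssim\Delta$ to $\|Z\|_{L^2}$. Note that $c_\pi\le1$ is fixed given $\mathcal F$.

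1. Since $\|h\|^2\le\sum_ih_i=k$, the first bound in (7) with $U=\{h\}$ gives $\lesssim\sqrt{dk}$.

2. By (6), it suffices to bound $\max_\pi|\langle H(\eta'r^\pi),\eta r^\pi\rangle|$ for an independent copy $\eta'$. Apply the first bound in (7) given $\eta'$, and then the second.

3. Given $\eta$, the family $e_-^\pi$ is a noise array and $U=\{c_\pi Hr_+^\pi\}$ is fixed. Moreover, $\Psi(U)\le\Psi(U^*)+\Psi(\{H(\eta r^\pi)\})$. Apply (7) and Lemma A.4.

4. Condition on $\eta$ and on the observations with $\eta_i=-1$. Then $e_+^\pi$ is a noise array and $U=\{c_\pi|Hz_-^\pi|\}$ is fixed. Moreover, $\Psi(U)\le2\Psi(U^*)+2\Psi(\{H(z_-^\pi-r^\pi)\})$. Apply (7) and Lemma A.4.

By Lemma A.3,
$$Z(1+\gamma(\pi))^2\le2Z(1+\gamma_0)^2+2Z\hat\gamma(\pi)^2\le2Z(1+\gamma_0)^2+Z^2/\Delta+\Delta\hat\gamma(\pi)^4.$$
Combining this with (9) and $\hat\gamma(\pi^*)\le\gamma_0$, every $\pi$ satisfies
$$F(\pi^*,\pi)\ge\|Hr^\pi\|^2-B,\qquad B=2Z(1+\gamma_0)^2+Z^2/\Delta+\Delta\gamma_0^4.$$
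Since $\|Z\|_{L^2}\lesssim\Delta$ and $\|\gamma_0\|_{L^4}\lesssim1$, Cauchy–Schwarz gives $\mathbb EB\lesssim\Delta$.

Finally, $F$ is antisymmetric, so $F(\pi',\pi^*)\le B$ for all $\pi'$. By the definition of $\hat\pi$,
$$\|Hr^{\hat\pi}\|^2-B\le F(\pi^*,\hat\pi)\le\max_{\pi'}F(\pi',\pi^*)\le B.\qquad∎$$

**Proof of Theorem 2.2.** Fix $w\in\mathcal W$. The quantity $\langle u^w,r^\pi\rangle$ is a sum of $n$ i.i.d. terms, with discarded units contributing zero. By (2), symmetrization and (5),
$$\mathbb E\sup_\pi\big|\langle u^w,r^\pi\rangle-nm\operatorname{Reg}(\pi;w)\big|\le2\,\mathbb E\sup_\pi|\langle u^w,\varepsilon r^\pi\rangle|\lesssim\sqrt{dn\,\Omega(w)}.$$
Since $r^{\hat\pi}\ge0$ and $L$ covers $w$,
$$\langle u^w,r^{\hat\pi}\rangle\le\langle\bar u,r^{\hat\pi}\rangle\le\sqrt2\,\|u^w\|\,\|Hr^{\hat\pi}\|.$$
Cauchy–Schwarz, (2), Theorem 2.1 and Jensen's inequality now give
$$\mathbb E\operatorname{Reg}(\hat\pi;w)\lesssim\sqrt{\big(d+\sqrt{d\,\mathbb E[k]}\big)\,\Omega(w)/n}.$$
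For the second statement, note that $k\le\min(K,|I|)$ and $\mathbb E|I|=mN$. ∎

**Proof of Theorem 3.1.** For the upper bound, the span of the vectors $u^w$ has dimension equal to the number of sites with a kept unit. Site $s$ has $2N_s$ kept units on average, so $\mathbb E[k]\le2K_{\rm eff}$. Apply Theorem 2.2.

For the lower bound, fix $p\in(0,1]$ and $\alpha_s\in(0,1/4]$, to be chosen below. Put $t_s=\alpha_s^2N_s$ and $t=\sum_st_s$. Draw $\sigma$ uniformly from $\{-1,+1\}^d$, and independently draw i.i.d. $z_s\sim\operatorname{Ber}(p)$. Let $Y\in\{-1,+1\}$ have mean
$$\mu(a\mid x)=a\,\phi(-a\mid x)\,\tau(x),\qquad\tau(x)=\alpha_sz_s\sigma_j\quad\text{on }\mathcal S_s\cap\mathcal B_j.$$
The treatment effect is $\tau$, so $\Pi_0$ is well specified by (b). Take the target $w_z=w_0\sum_s\alpha_sz_s\mathbf 1_{\mathcal S_s}$. By (a),
$$n\,\Omega(w_z)=\sum_sz_st_s,\qquad n\operatorname{Reg}(\hat\pi;w_z)=\frac1d\sum_{s,j}z_st_s\operatorname{err}_{sj}.$$
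Here $\operatorname{err}_{sj}$ is the probability that $\hat\pi$ chooses $-\sigma_j$ at a point drawn from the $w_0$-weighted law on $\mathcal S_s\cap\mathcal B_j$.

Let $P_{\sigma,s}$ be the law of the data given $\sigma$ and $z_s=1$, with the other coordinates of $z$ averaged out. Suppose that
$$\operatorname{KL}(P_{\sigma,s}\|P_{\sigma',s})\le1/2\quad\text{for all $s$ and all $\sigma,\sigma'$ differing in one coordinate.}\tag{10}$$
Pinsker's inequality bounds the total variation distance by $1/2$, so $\mathbb E[\operatorname{err}_{sj}\mid z_s=1]\ge1/4$. Average the inequality defining the price $\Lambda$ over $(\sigma,z)$ and apply Jensen's inequality. This gives $pt/4\le\Lambda\sqrt{dpt}$, that is,
$$\Lambda\ge\tfrac14\sqrt{pt/d}.\tag{11}$$

To check (10), condition on the site labels of the $n$ units, whose law does not depend on $(\sigma,z)$. Under $P_{\sigma,s}$ the data from different sites are then independent, so their expected divergences add. There are two kinds of site.

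*A site $q$ with $z_q=1$ surely.* The divergence between sign variables with means $\theta$ and $-\theta$ is at most $3\theta^2$ for $|\theta|\le1/4$. Also $\mathbb E[\mu(A\mid X)^2\mid X]=\tau^2w_0$. Only one block changes, so the site contributes at most $3t_q/d$.

*A site $q$ with $z_q$ random, where $p\le1/2$ and $t_q\le1/16$.* Let $\mathbb E_0$ denote expectation under $\tau=0$. Relative to this law, the site's data have density $1-p+p\mathcal L_\sigma$, where $\mathcal L_\sigma=\prod_{i:X_i\in\mathcal S_q}(1+Y_i\mu(A_i\mid X_i))$ is evaluated at $z_q=1$. Given the number $n_q$ of units in the site,
$$\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}\mid n_q]=\big(1+\alpha_q^2\,\mathbb E[w_0\mid\mathcal S_q]\,\langle\sigma,\sigma'\rangle/d\big)^{n_q}.$$
Averaging over the binomial $n_q$ gives $(1+t_q\langle\sigma,\sigma'\rangle/(dn))^n$. For $\langle\sigma,\sigma'\rangle=d-2$,
$$\mathbb E_0(\mathcal L_\sigma-\mathcal L_{\sigma'})^2=2\Big(1+\frac{t_q}n\Big)^n-2\Big(1+\frac{t_q}n-\frac{2t_q}{dn}\Big)^n\le\frac{4t_qe^{t_q}}d\le\frac{5t_q}d.$$
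The densities are at least $1/2$, and $\operatorname{KL}\le\chi^2$. So the site contributes at most $10p^2t_q/d$.

We now choose the parameters. First take $p=1$ and $\alpha_s^2=d/(16N)$. Then $t=d/16$ and the divergence is at most $3/16$. So (11) gives $\Lambda\ge1/16$.

If $K_{\rm eff}\ge d$, take instead $t_s=\min(1,N_s)/16$ and $p=\frac12\sqrt{d/K_{\rm eff}}$. The divergence is at most $3/16+10/64<1/2$. So (11) gives $\Lambda\ge(K_{\rm eff}/d)^{1/4}/23$. The two bounds together prove the claim. ∎

**Proof of Theorem 3.2.** For the upper bound, use uniform weights. Every $w\in\mathcal W_{\rm site}$ satisfies $\max w\le\sqrt{K\Omega(w)}$, so (1) gives price $\lesssim\sqrt K$. Since $w_0$ is constant, the first part of Theorem 3.4, proved below, also gives price $\lesssim(n/d)^{1/4}$.

For the lower bound, put $b=\min(K,\sqrt{n/d})$. Let $S$ be a uniformly random set of $\lceil K/b\rceil$ sites. Its mass $p$ lies in $[1/b,2/b]$. Let $\alpha=cb\sqrt{d/n}$ for a constant $c\le1/2$ chosen below. Take $Y\in\{-1,+1\}$ with $\mu(a\mid x)=a\alpha\mathbf 1_S(x)/2$, so that action $+$ is always optimal.

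Fix a block. Let it contain $n_j$ units, with weight vector $\omega$. The maximizer chooses the sign of $\sum_i\omega_iA_iY_i$ over these units. The doubly robust effect score with the true $\mu$ equals $2A_iY_i$, so it makes the same choice.

Given $(X_{1:n},A_{1:n},S)$, write this sum as $M+W$, where $M=\frac\alpha2\sum_i\omega_i\mathbf 1_S(X_i)$ is its mean. Then $\mathbb EW^2\ge\frac34\|\omega\|^2$ and $\mathbb EW^4\lesssim\|\omega\|^4$. By Hölder's inequality, $\mathbb E\max(-W,0)=\frac12\mathbb E|W|\gtrsim\|\omega\|$. When $\omega\ne0$, the Paley–Zygmund inequality therefore gives
$$\mathbb P(W<-c_0\|\omega\|)\ge c_0$$
for a universal $c_0\in(0,1/2]$. When $\omega=0$, the choice is a fair coin. In both cases, on the event $M\le c_0\|\omega\|$ the block is assigned $-$ with conditional probability at least $c_0$.

The set $S$ is independent of $(X_{1:n},A_{1:n})$. With $0/0=0$, Cauchy–Schwarz gives
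$$\mathbb E[M/\|\omega\|]\le\tfrac12\alpha p\,\mathbb E\sqrt{n_j}\le c.$$
Take $c=c_0/2$. By Markov's inequality, each block is assigned $-$ with probability at least $c_0/2$. The target $w=\mathbf 1_S$ has $\Omega(w)=4p$, and its expected regret averaged over $S$ is at least $\alpha pc_0/2$. The price is therefore $\gtrsim\alpha\sqrt{pn/d}\gtrsim\sqrt b$. ∎

**Proof of Theorem 3.3.** Order the kept units so that $v_i=v(X_i)$ is nondecreasing, and let $R_i=\sum_{l\le i}v_l^2$. Form the groups $I_j=\{i:2^j\le R_i<2^{j+1}\}$ for $j\ge0$, and let $L$ be the span of the vectors $v\mathbf 1_{I_j}$.

For $w=f(v)$, let $\bar u_i=f(v_{i^\circ})v_i$, where $i^\circ$ is the first index in the group of $i$. Then $\bar u\in L$ and $\bar u\ge u^w$.

Both $\|\bar u\|^2$ and $\|u^w\|^2$ are linear in the sequence $(f(v_i)^2)_i$. This sequence is a nonnegative combination of indicators of initial segments $\{1,\dots,l\}$. For such an indicator the two expressions equal $R_{l'}$ and $R_l$ respectively, where $l'$ is the last index in the group of $l$. Since $R_{l'}<2R_l$, the subspace $L$ covers $w$.

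Also $k\le1+2\log_2(1+\sum_{i\in I}v_i)$ and $\mathbb E\sum_{i\in I}v_i=nm$. So $\mathbb E[k]\lesssim1+\log n$, and Theorem 2.2 gives the upper bound.

For the lower bound, let $K=\lfloor\log_2n\rfloor-2$. If $K<d$, the claimed bound is a constant, and it follows from Theorem 3.1 for one site with $\phi=1/2$.

Otherwise, take $K$ sites independent of $d$ equally likely blocks. Give site $s$ a constant propensity with $v=2^{s+1}$, and probability $2^{s+1}/(2^{K+2}-4)$. All $N_s$ equal $n/(2^{K+2}-4)\ge1$. Hence $K_{\rm eff}=K$ and $N\ge d$.

Given $w=w_0\sum_s\beta_s\mathbf 1_{\mathcal S_s}$, define $\bar w$ by the coefficients $\bar\beta_s=\max_{q\ge s}2^{s-q}\beta_q$. Then $\bar w\in\mathcal W_\downarrow$ and $\bar w\ge w$. Since $\sum_s\bar\beta_s^2\le\frac43\sum_s\beta_s^2$, we also have $\Omega(\bar w)\le\frac43\Omega(w)$. Therefore $\Lambda^*(\mathcal W_\downarrow)\ge\sqrt{3/4}\,\Lambda^*(\mathcal W_{\rm site})$, and Theorem 3.1 applies. ∎

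**Proof of Theorem 3.4.** By Cauchy–Schwarz and $r_\pi^2\le2r_\pi$,
$$\operatorname{Reg}(\pi;w)^2\le\Omega(w)\,\mathbb E[w_0r_\pi^2]\le2\,\Omega(w)\operatorname{Reg}(\pi;w_0).$$
Since $\Omega(w_0)=N/n$, bound (1) gives $\mathbb E\operatorname{Reg}(\hat\pi^{w_0};w_0)\lesssim\sqrt{dN}/n$. Jensen's inequality yields the upper bound.

For the lower bound, use atomlessness to split each block into $\lceil N\rceil$ pieces of equal $w_0$-mass. Form new sites by taking one piece from each block. With these sites the design is stratified, and $N_s=N/\lceil N\rceil\le1$. Hence $K_{\rm eff}=N$, and Theorem 3.1 completes the proof. ∎
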